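# Universal Triage Score: An Optimal Instrument for Non-additive Counterfactual Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triage score reports a joint distribution of potential outcomes, which each decision maker combines with their own counterfactual utility. This distribution is not identified, and the existing theory of triage scores covers only additive utilities, for which the dependence among potential outcomes is irrelevant. We construct a single score, in closed form, that serves every counterfactual utility. With $M$ outcome levels, maximizing expected utility under this score over any policy class gives worst-case regret at most $M^w$ times the minimax regret, where $w$ is the treewidth of the interactions among potential outcomes. For binary outcomes and deterministic policies, the factor is 2 for harm relative to a baseline and 4 for regret-theoretic utilities, however many decisions there are. In every population in which all outcome levels are possible, no menu-independent decision criterion improves on $M^w$. For binary outcomes, no other score attains these factors. We also treat dense interactions, unmeasured confounding, and doubly robust policy learning.

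## 1 Introduction

A risk assessment instrument is built once and then used by many decision makers with different values. One judge may care mainly about preventing crime. Another may think it worse to cause a rearrest by imposing cash bail than to allow one by granting release. A score that predicts only the outcome under release cannot serve both.

Imai, Shin, Greiner, and Halen (2026) therefore propose the *triage score*, a predicted joint distribution of the potential outcomes under all decisions. They leave its construction open. The obstacle is that data reveal at most the marginal distributions. Their methodology avoids this obstacle by requiring utilities to be additive in the potential outcomes, which excludes the second judge.

Without additivity, a decision maker needs a criterion for choice under ambiguity, and Koch and Imai (2025) show that each standard criterion has a defect. Minimax depends on how the utility is formulated. Minimax regret can reverse a recommendation when an unchosen option is removed. The Pareto criterion is often indecisive, and the Bayesian criterion requires a prior that is hard to justify.

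In this paper, we determine which joint distribution a triage score should report. The proposed *universal triage score* is an explicit function of the identified marginals. Because its users simply maximize expected utility, their rankings are complete, do not depend on the menu, and are unaffected by decision-independent terms in the utility. We prove three main results.

1. For every utility and policy class, the worst-case regret of using the score is at most $M^w$ times the minimax regret. The width $w$ is 0 for additive utilities and at most 2 for the leading non-additive ones.
2. No menu-independent criterion has a smaller factor. This lower bound holds in each population, and not only in a least favorable one.
3. With binary outcomes, the score is the only one that attains these factors.

By contrast, assuming independence, assuming monotonicity, or substituting an additive utility gives no finite factor, even with two decisions.

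Section 2 introduces the motivating application and the decision problem. Section 3 constructs the score. Section 4 presents the main results and their extensions. Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in the appendix.

The word "regret" has two meanings in this literature. We use it for the shortfall in expected utility relative to the best policy. Utilities that compare the realized outcome with each forgone outcome are called *regret-theoretic*.

### Related Literature

Koch and Imai (2025) prove that additivity is necessary and sufficient for identifying policy comparisons, and Koch, Imai, and Strzalecki (2026) axiomatize counterfactual utilities. For non-additive utilities and binary decisions, Ben-Michael, Imai, and Jiang (2024) and Zhang, Luo, and He (2026) derive minimax regret policies, solving a separate problem for each utility. Sarvet and Stensrud (2023) object that the choice of ambiguity criterion is itself subjective. The menu dependence of minimax regret is classical (see Stoye, 2011). We compute the exact cost of removing it.

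When the ambiguity is an interval, the deterministic minimax regret rule uses its midpoint (Manski, 2007; Cui, 2021). In robust optimization, the midpoint scenario approximates minimax regret within a factor of 2 (Kasperski and Zieliński, 2006), and Conde (2012) extends this to symmetric sets. Our Lemma A.2 is the same argument for an asymmetric set. Sets of joint distributions with given marginals are generally far from symmetric. The classical bound for their centroid (Grünbaum, 1963) yields a factor exponential in the number of decisions. What is new here is one distribution that is optimally central for all subsets of decisions at once.

For binary outcomes, our distribution is a special case of the antithetic construction of Huber and Marić (2015), who use it to simulate given correlations. The general construction moves mass from a uniform draw to the common levels, as in the alias method (Walker, 1977). Angel and Spinka (2019) study couplings that nearly maximize agreement for all pairs simultaneously, whereas we need to control every cell of every subset. We also use the gluing argument of Vorob'ev (1962).

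## 2 Motivating Application

### 2.1 Pretrial Decisions in Utah

In the experiment analyzed by Imai et al. (2026), a judge chooses among release, low cash bail, high cash bail, and remand. The outcome indicates rearrest. Several natural concerns involve two potential outcomes jointly. Bail may cause a rearrest that release would have avoided. High bail may succeed where low bail would also have sufficed. A utility that responds to such events is not additive.

### 2.2 Statistical Decision Theory without Additivity

Let $\mathcal D=\{0,\dots,K-1\}$ be the decisions and $\mathcal Y=\{0,\dots,M-1\}$ the outcome levels, with $K,M\ge2$. A unit has covariates $X$ and potential outcomes $\mathbf Y=(Y(0),\dots,Y(K-1))$. Write
$$p_k(v\mid x)=\Pr(Y(k)=v\mid X=x),$$
and let $\mathcal C(x)$ be the set of *couplings*, that is, distributions on $\mathcal Y^K$ with these marginals. For a measure $P$ and a function $f$ on $\mathcal Y^K$, write $Pf=\sum_{\mathbf y}f(\mathbf y)P(\mathbf y)$. The marginal of $P$ on $S\subseteq\mathcal D$ is $P_S$.

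A *decision problem* consists of a bounded measurable utility $u(d,\mathbf y,x)$ and a class $\Pi$ of possibly stochastic policies. The *profile* of a policy is
$$u_\pi(\mathbf y,x)=\sum_d\pi(d\mid x)\,u(d,\mathbf y,x).$$
Its value under a conditional distribution $P=(P_x)$ is $V_P(\pi)=\mathbb E[P_Xu_\pi(\cdot,X)]$. Taking suprema over all measurable $P$ with $P_x\in\mathcal C(x)$, define
$$G(\rho,\pi)=\sup_P\{V_P(\rho)-V_P(\pi)\},\qquad \operatorname{Reg}(\pi)=\sup_{\rho\in\Pi}G(\rho,\pi),\qquad R^*=\inf_{\pi\in\Pi}\operatorname{Reg}(\pi).$$
The minimax regret $R^*$ is the best guarantee available to someone who knows the utility, the policy class, and the marginals.

Following Imai et al. (2026), a *triage score* is a measurable map $x\mapsto s_x$ into the distributions on $\mathcal Y^K$. It may depend on the marginals and the distribution of $X$, but not on $u$ or $\Pi$. A *plug-in policy* $\pi_s$ is any maximizer of $V_s$ over $\Pi$. A score has *factor* $\kappa$ on a family of problems if every plug-in policy in each of them satisfies $\operatorname{Reg}(\pi_s)\le\kappa R^*$.

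## 3 Universal Triage Score

We start with binary outcomes and then give the general construction. The covariate value is suppressed whenever it is fixed.

### 3.1 Binary Case

Let $Y=1$ denote rearrest and write $p_k=p_k(1)$. With two decisions, release ($d=0$) and cash bail ($d=1$), Imai et al. (2026) call the strata $(0,0)$, $(0,1)$, $(1,0)$, and $(1,1)$ *Safe*, *Backlash*, *Preventable*, and *Hopeless*. The Hopeless share can be any number between $\max(0,p_0+p_1-1)$ and $\min(p_0,p_1)$. Our score reports the midpoint.

With more decisions, every pair can be placed at its midpoint simultaneously. Relabel the outcomes of each decision so that $p_k\le1/2$. Draw one uniform variable $T$ on $(0,1)$ and independent fair signs $\epsilon_k$, and set
$$Y(k)=\mathbb 1\{\epsilon_k=1\}\,\mathbb 1\{T\le2p_k\}.\tag{1}$$
Then $\Pr(Y(k)=1)=p_k$ and $\Pr(Y(k)=Y(l)=1)=\min(p_k,p_l)/2$.

### 3.2 Comparison with Existing Approaches

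There are three simpler ways to obtain a decision. One can assume that the potential outcomes are independent, assume that they are monotone in the decision, or replace the utility by an additive one. The last includes decisions based on a conventional risk score.

**Proposition 1 (Existing approaches have no finite factor).** *Let $K=M=2$, with no covariates and $\Pi=\{\text{release},\text{cash}\}$. Let $u(0,\mathbf y)=0$ and*
$$u(1,\mathbf y)=\mathbb 1\{\text{Preventable}\}-\beta\,\mathbb 1\{\text{Backlash}\}-c .$$

*(a) Fix $\beta>1$ and $c\in(0,1)$. If $\pi$ maximizes any fixed additive utility, or maximizes $u$ under the monotone coupling, then $\operatorname{Reg}(\pi)/R^*$ is unbounded over $(p_0,p_1)$.*

*(b) Fix $\beta=0$. If $\pi$ maximizes $u$ under the independent coupling, then $\operatorname{Reg}(\pi)/R^*$ is unbounded over $(p_0,p_1,c)$.*

The proof is given in Appendix A.1.

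### 3.3 General Case

**Definition 1 (Universal triage score).** Let $r_k$ be the distribution proportional to $(p_k(v)-1/M)_+$, chosen arbitrarily if $p_k$ is uniform. Draw one uniform variable $T$ on $(0,1)$. Independently for each $k$, draw a level $\xi_k$ uniformly from $\mathcal Y$. Set $Y(k)=\xi_k$ if $T\le Mp_k(\xi_k)$, and otherwise draw $Y(k)$ from $r_k$. The *universal triage score* $s^\star(p)$ is the distribution of $\mathbf Y$. Equivalently,
$$s^\star(\mathbf y)=\int_0^1\prod_kq_k(y_k\mid t)\,dt,\qquad q_k(v\mid t)=\frac{\mathbb 1\{t\le Mp_k(v)\}}{M}+r_k(v)\,m_k(t),\tag{2}$$
where $m_k(t)=M^{-1}\#\{v:t>Mp_k(v)\}$.

For $M=2$, this is (1). The integrand is piecewise constant, so the score is a mixture of at most $K(M-1)+1$ product distributions. It can be stored and used without listing all $M^K$ strata.

**Theorem 1 (Simultaneous domination).** *The distribution $s^\star$ is a coupling of $p_0,\dots,p_{K-1}$. For every nonempty $S\subseteq\mathcal D$ and every $\mathbf v\in\mathcal Y^S$,*
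$$s^\star_S(\mathbf v)\ \ge\ M^{1-|S|}\min_{k\in S}p_k(v_k).\tag{3}$$
*Moreover, $\|s^\star(p)-s^\star(p')\|_1\le2\sum_k\|p_k-p'_k\|_1$.*

The proof is given in Appendix A.2. The minimum in (3) is the largest probability that any coupling can give to the cell $\mathbf v$. Thus the score understates no event involving $w+1$ decisions by more than a factor $M^w$, however large $K$ is and however rare the outcomes are.

We measure the departure of a decision problem from additivity as follows.

**Definition 2 (Width).** A function on $\mathcal Y^K$ has *width at most $w$* if it equals $\sum_jf_j(\mathbf y_{S_j})$ for sets $S_1,S_2,\dots$ of size at most $w+1$ that cover $\mathcal D$ and satisfy the following condition. For each $j\ge2$, the set $S_j\cap\bigcup_{i<j}S_i$ is contained in a single earlier set. A decision problem has width at most $w$ if $u_\pi(\cdot,x)-u_\rho(\cdot,x)$ does for all $\pi,\rho\in\Pi$ and all $x$.

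This is the usual notion of treewidth. The sets may vary with $\pi$, $\rho$, and $x$, and a function of small width may depend on all $K$ potential outcomes.

Table 1 gives examples. In the fourth row, the contrast between decisions $d$ and $d'$ uses the sets $\{d,d',k\}$. That row includes the regret-theoretic utilities of Bell (1982) and Loomes and Sugden (1982), in the multi-decision form used by Koch et al. (2026).

| Type | $u(d,\mathbf y)$ | Policies | Width at most |
|---|---|---|---|
| Additive | $\sum_k\omega_k(d,y_k)$ | any | 0 |
| Harm relative to a baseline | $\sum_k\omega_k(d,y_0,y_k)$ | any | 1 |
| Comparison of adjacent decisions | $\sum_{k\ge1}\omega_k(d,y_{k-1},y_k)$ | any | 1 |
| Regret-theoretic | $\sum_k\omega_k(d,y_d,y_k)$ | deterministic | 2 |
| Unrestricted | arbitrary | any | $K-1$ |

**Table 1:** Widths of common decision problems. Each utility may also depend on $x$ and include an arbitrary term that does not depend on $d$.

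## 4 Statistical Guarantees and Learning

### 4.1 Assumptions and Main Guarantee

We observe $(X,D,Y)$ with $Y=Y(D)$. Any algorithmic recommendation is included in $X$.

**Assumption 1 (Unconfoundedness and positivity).** $\mathbf Y\perp\!\!\!\perp D\mid X$, and $e_d(x):=\Pr(D=d\mid X=x)>0$ for all $d$ and $x$.

Under this assumption, $p_k(v\mid x)=\Pr(Y=v\mid D=k,X=x)$, and every coupling generates the same observed data. Hence $\mathcal C(x)$ is the sharp identified set. We now state the main result.

**Theorem 2 (One score for every utility).** *Under Assumption 1, every decision problem of width at most $w$ satisfies*
$$\operatorname{Reg}(\pi_{s^\star})\ \le\ M^w\,R^* .$$
*In addition, no policy in $\Pi$ is at least as good as $\pi_{s^\star}$ under every compatible distribution and better under some.*

The proof is given in Appendix A.3. The score does not depend on $w$, so it meets all these bounds at once. For additive utilities, it yields an exactly optimal policy. The class $\Pi$ is arbitrary and can encode decision trees or capacity limits. The proof also shows that $Pf\le M^ws^\star f$ for every coupling $P$ and every nonnegative $f$ of width at most $w$. For example, with binary outcomes, the true share of people whom a policy harms relative to release is at most twice the share computed from the score.

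Minimax regret can often be lowered by randomizing. Theorem 2 covers this benchmark for all rows of Table 1 except the fourth. For that row and binary outcomes, a constant independent of $K$ is still available.

**Proposition 2 (Comparison with lotteries).** *Let $M=2$, let $u$ be regret-theoretic, and let $\Pi$ consist of deterministic policies. Then $\operatorname{Reg}(\pi_{s^\star})\le28\operatorname{Reg}(\delta)$ for every finite mixture $\delta$ of policies in $\Pi$.*

The proof is given in Appendix A.4. We have not optimized this constant.

### 4.2 Optimality and Uniqueness

We next compare the score with criteria that need not use any probability distribution.

**Definition 3 (Menu-independent criterion).** A *menu-independent criterion* is a complete and transitive ranking of profiles, which may depend on the observed-data distribution in any way. In a decision problem, it *recommends* the policies whose profiles rank highest.

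Examples include the plug-in rule for any score, the Bayes rule for any prior, and the maximin and Hurwicz criteria. Each may be refined by a fixed rule for breaking ties.

**Theorem 3 (The factor is optimal in every population).** *Let $1\le w\le K-1$. Fix any population satisfying Assumption 1 in which $\min_{k,v}p_k(v\mid X)>0$ with positive probability. For every menu-independent criterion, there is a problem of width at most $w$ in which a recommended policy satisfies*
$$\operatorname{Reg}(\pi)=M^wR^*>0 .$$
*If $K\ge M^w$, one fixed utility suffices, so the conclusion also holds for rankings of policies that are tailored to the utility.*

The proof is given in Appendix B.1. Theorems 2 and 3 show that $M^w$ is the exact cost of menu independence and that expected utility under $s^\star$ attains it. The next result characterizes all scores that do so.

**Theorem 4 (Characterization and uniqueness).** *Fix a population satisfying Assumption 1. A score has factor $M^w$ on problems of width at most $w$, for every $w=0,\dots,K-1$, if and only if it satisfies (3) for almost every $x$. If $M=2$, it must equal $s^\star$ almost everywhere.*

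The proof is given in Appendix B.2.

### 4.3 Dense Interactions

If all pairs of potential outcomes interact, the width is $K-1$ and the bound in Theorem 2 is exponential. The same score does much better when each interaction has low order.

**Theorem 5 (Low-order interactions).** *Suppose that Assumption 1 holds and that every contrast $u_\pi(\cdot,x)-u_\rho(\cdot,x)$ is an additive function plus at most $J\ge1$ terms, each involving at most $r$ potential outcomes. Then*
$$\operatorname{Reg}(\pi_{s^\star})\le(9M^2)^r\sqrt J\;R^* .$$
*Conversely, let $M=r=2$, let $K$ be a power of two, let $J=\binom K2$, and let the marginals be uniform. Then no menu-independent criterion has a factor below $K>\sqrt{2J}$ on these problems.*

The proof is given in Appendix C.1. With binary outcomes, the optimal factor for arbitrary pairwise interactions is therefore of order $K$.

### 4.4 Unmeasured Confounding

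Judges may use information that the analyst lacks. We now replace Assumption 1 by a sensitivity model.

**Assumption 2 (Convex sensitivity model).** Given $X=x$ and $D=d$, the distribution of $Y(k)$ lies in a known nonempty compact convex set $B_k(x,d)$, measurable in $x$. The set $B_d(x,d)$ contains only the observed outcome distribution.

This covers likelihood-ratio bounds of the kind used by Tan (2006), as well as the absence of any restriction on confounding. We treat $(X,D)$ as the covariate, so that $\Pi$ may include the judge's own decisions. The set $\mathcal C(x,d)$ now consists of all joint distributions whose marginals lie in the sets $B_k(x,d)$.

**Theorem 6 (Confounding costs one more factor of $M$).** *Under Assumption 2, apply Definition 1 to the centroids of the sets $B_k(x,d)$. The resulting score has factor $M^{w+1}$ on problems of width at most $w$. If confounding is unrestricted and $K\ge w+2$, no menu-independent criterion has a smaller factor.*

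The proof is given in Appendix C.2. When the utility and policies depend on $X$ alone, one can report the average of this score over $D$ given $X$.

### 4.5 Optimizing Decisions from Data

We return to Assumption 1. The score has kinks as a function of the marginals, just as sharp bounds do. Such kinks usually call for a margin condition if first-order estimation error is to be avoided. For a multiplicative guarantee, no such condition is needed.

Fit $\hat p$ and $\hat e$ on an independent sample, on which we condition. For i.i.d. observations $i=1,\dots,n$, define the augmented score
$$\Gamma_i(\mathbf y)=s^\star\big(\hat p(\cdot\mid X_i)\big)(\mathbf y)+M^{1-K}\sum_d\frac{\mathbb 1\{D_i=d\}}{\hat e_d(X_i)}\Big[\mathbb 1\{Y_i=y_d\}-\hat p_d(y_d\mid X_i)\Big].$$
This signed measure does not depend on the utility. As in doubly robust policy learning (Athey and Wager, 2021), let $\hat\pi$ maximize $\hat V(\pi)=n^{-1}\sum_i\Gamma_iu_\pi(\cdot,X_i)$ over $\Pi$. With $\bar V(\pi)=\mathbb E\hat V(\pi)$, define the sampling error and the two model errors by
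$$\zeta_n=\sup_{\pi,\rho\in\Pi}\{(\hat V-\bar V)(\pi)-(\hat V-\bar V)(\rho)\},$$
$$\Delta_p(x)=\sum_k\|\hat p_k(\cdot\mid x)-p_k(\cdot\mid x)\|_1,\qquad\Delta_e(x)=\max_d|\hat e_d(x)-e_d(x)|.$$

**Theorem 7 (Learning without a margin condition).** *Suppose that Assumption 1 holds and that all $\hat e_d(x)$ and $p_k(v\mid x)$ are at least $\eta>0$. For every problem of width at most $w$ with $0\le u\le1$, and every $\varepsilon\in(0,1]$,*
$$\operatorname{Reg}(\hat\pi)\le(1+\varepsilon)M^w\left\{R^*+\zeta_n+\frac{\|\Delta_e\|_2\|\Delta_p\|_2}{\eta}\right\}+\frac{9M^{2w}}{\varepsilon\eta^2}\|\Delta_p\|_2^2 .$$
*For a fixed utility and finite $\Pi$, we have $\zeta_n\le(6/\eta)\sqrt{\log(|\Pi|/\alpha)/n}$ with probability at least $1-\alpha$.*

The proof is given in Appendix C.3. If both models converge at rate $n^{-1/4}$ and $\zeta_n=O_p(n^{-1/2})$, the regret is at most $(1+\varepsilon)M^wR^*+O_p(n^{-1/2})$.

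## 5 Numerical Illustration

Among control cases for which release was recommended, Imai et al. (2026, Table 2) report rearrest rates of 9.8% after release and 14.0% after cash bail. These rates are not adjusted for covariates. We treat them as marginals only to illustrate the calculation.

Consider a judge who gains 1 for each prevented rearrest and pays $c$ for each bail order. The Preventable share lies in $[0,0.098]$. The worst-case regret is therefore $c$ for bail and $0.098-c$ for release.

| Coupling | Safe | Backlash | Preventable | Hopeless | Regret, $c=0.01$ | Regret, $c=0.08$ |
|---|---|---|---|---|---|---|
| Independent | .776 | .126 | .084 | .014 | .010 | .080 |
| Monotone | .860 | .042 | 0 | .098 | .088 | .018 |
| Universal | .811 | .091 | .049 | .049 | .010 | .018 |

**Table 2:** Three scores and the worst-case regret of their plug-in decisions.

The three scores in Table 2 fit the data equally well and agree for every additive utility. Each of the first two serves one of these judges poorly. The universal score selects the decision with smaller worst-case regret for both.

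## 6 Concluding Remarks

A triage score need not be identified in order to support non-additive utilities. One explicit distribution gives decision makers the best guarantee that a menu-independent criterion can offer at each width. The score should be understood as a decision aid, since it does not estimate the true shares of the strata. Its guarantee is relative to the minimax regret, which may itself be large.

Several questions remain. Since the optimal factor grows with $M$, continuous outcomes will require further restrictions on utilities. Theorem 6 does not use randomized recommendations as an instrument, and the optimal factor under that additional information is unknown. Finally, sequential decisions would require a score for an entire tree of potential outcomes.

## Appendix A: The Score and Its Guarantee

At a fixed covariate value, let $H(f)=\max_{P\in\mathcal C}Pf$ and $L(f)=\min_{P\in\mathcal C}Pf$. A maximizer can be chosen measurably in $x$, so $G(\rho,\pi)=\mathbb E[H(u_\rho-u_\pi)]$.

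### A.1 Proof of Proposition 1

(a) Let $b$ be the Backlash share, which ranges over $[\max(0,p_1-p_0),\min(p_1,1-p_0)]$. The gain from bail is $p_0-p_1-c-(\beta-1)b$.

An additive utility chooses according to the sign of an affine function $\ell(p_0,p_1)$. On the edges $p_1=0$ and $p_0=1$ we have $b=0$ and $R^*=0$. A finite factor therefore forces $\ell$ to have the sign of $p_0-p_1-c$ wherever the latter is nonzero on these edges. Hence $\ell$ vanishes at $(c,0)$ and $(1,1-c)$, and it is a positive multiple of $p_0-p_1-c$.

Now take $p_0=(1+c)/2$ and $p_1=(1-c)/2-t$ for small $t>0$. Both this rule and the monotone coupling, which sets $b=0$, choose bail. Its regret is $(\beta-1)p_1-t$, whereas release has regret $t$. Let $t\to0$.

(b) Take $p_0=p_1=t<1/2$ and $c=t-2t^2$. The Preventable share ranges over $[0,t]$. Independence sets it to $t-t^2>c$ and chooses bail, with regret $t-2t^2$. Release has regret $2t^2$. Let $t\to0$. ∎

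### A.2 Proof of Theorem 1

*Marginals.* Let $\sigma_k=\sum_v(p_k(v)-1/M)_+$. Then $\int_0^1m_k=\sum_v(1/M-p_k(v))_+=\sigma_k$, and so
$$\int_0^1q_k(v\mid t)\,dt=\min\{p_k(v),1/M\}+\sigma_kr_k(v)=p_k(v).$$

*Domination.* For $t\in(0,1)$,
$$q_k(v\mid t)\ge1/M\ \text{ if }t\le Mp_k(v),\qquad q_k(v\mid t)=0\ \text{ otherwise}.\tag{A.1}$$
The second statement holds because $t>Mp_k(v)$ implies $p_k(v)<1/M$, and hence $r_k(v)=0$.

Let $j$ minimize $p_k(v_k)$ over $k\in S$. If $q_j(v_j\mid t)>0$, then $t\le Mp_j(v_j)\le Mp_k(v_k)$ for every $k\in S$. By (A.1),
$$s^\star_S(\mathbf v)=\int_0^1\prod_{k\in S}q_k(v_k\mid t)\,dt\ge M^{1-|S|}\int_0^1q_j(v_j\mid t)\,dt=M^{1-|S|}p_j(v_j).$$

*Continuity.* Fix $k$ and omit it. Put $a=\|\min(p,1/M)-\min(p',1/M)\|_1$ and $b=\|\sigma r-\sigma'r'\|_1$, so that $a+b=\|p-p'\|_1$. In $L^1$ over $(v,t)$, the first terms of $q$ and $q'$ in (2) differ by $a$. This also gives $\int|m-m'|\le a$. The second terms differ by at most
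$$\int|m-m'|+\sigma\|r-r'\|_1\le a+b+|\sigma-\sigma'|\le a+2b.$$
Thus $\int\|q(\cdot\mid t)-q'(\cdot\mid t)\|_1dt\le2\|p-p'\|_1$. Finally, the $L^1$ distance between product distributions is at most the sum of the distances between their factors. ∎

### A.3 Proof of Theorem 2

**Lemma A.1.** *Let $s$ be a coupling that satisfies (3), let $f$ have width at most $w$, and put $\lambda=M^{-w}$. For every coupling $P$, there is a coupling $Q$ with $sf=\lambda Pf+(1-\lambda)Qf$.*

*Proof.* If $w=0$, then $sf=Pf$. Otherwise, consider the signed measure $\tau=(s-\lambda P)/(1-\lambda)$, whose one-dimensional marginals are the $p_k$. For each set $S_j$ in Definition 2, inequality (3) gives
$$s_{S_j}(\mathbf v)\ge\lambda\min_{k\in S_j}p_k(v_k)\ge\lambda P_{S_j}(\mathbf v).$$
Hence each $\tau_{S_j}$ is a probability distribution, although $\tau$ need not be.

We construct $Q$ sequentially. Draw $\mathbf Y_{S_1}$ from $\tau_{S_1}$. At step $j$, the coordinates of $S_j$ already drawn form a set $I_j$ contained in one earlier set, so by induction they have distribution $\tau_{I_j}$. Draw the remaining coordinates of $S_j$ from the conditional distribution of $\tau_{S_j}$ given $\mathbf Y_{I_j}$. Then $Q_{S_j}=\tau_{S_j}$ for all $j$. It follows that $Q$ is a coupling and $Qf=\tau f$. ∎

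Taking $P$ to attain $H(f)$ and using $Qf\ge L(f)$, we obtain the following with $\kappa=M^w$:
$$H(f)-L(f)\le\kappa\{sf-L(f)\}.\tag{A.2}$$

**Lemma A.2.** *Let $\kappa\ge1$. Suppose that (A.2) holds for almost every $x$ whenever $f=u_\rho-u_\pi$ with $\pi,\rho\in\Pi$. Then, for all $\pi,\rho\in\Pi$,*
$$G(\rho,\pi)\le(\kappa-1)G(\pi,\rho)+\kappa\{V_s(\rho)-V_s(\pi)\},\tag{A.3}$$
$$\operatorname{Reg}(\pi)\le\kappa\{\operatorname{Reg}(\rho)+V_s(\rho)-V_s(\pi)\}.\tag{A.4}$$

*Proof.* We have $\mathbb EH(f)=G(\rho,\pi)$ and $\mathbb EL(f)=-G(\pi,\rho)$, so integrating (A.2) gives (A.3). For (A.4), combine (A.3) with $\operatorname{Reg}(\pi)\le\operatorname{Reg}(\rho)+G(\rho,\pi)$ and $G(\pi,\rho)\le\operatorname{Reg}(\rho)$. ∎

To prove the theorem, take $s=s^\star$ and $\pi=\pi_{s^\star}$. Then $V_s(\rho)\le V_s(\pi)$, and minimizing (A.4) over $\rho$ gives the bound. If $\rho$ is never worse than $\pi$, then $G(\pi,\rho)\le0$. By (A.3), $G(\rho,\pi)\le0$, so $\rho$ is never better. ∎

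### A.4 Proof of Proposition 2

Write $\delta=\sum_i\alpha_i\rho_i$. Fix $x$, let $\delta_d=\delta(d\mid x)$, and put $g_d=u(d,\cdot)-u_\delta$. Note that $\sum_d\delta_dg_d=0$. Relabel the outcomes as in (1).

For a pair $e=\{k,l\}$, write $P(Y(k)=Y(l)=1)=\min(p_k,p_l)\{1+\theta_e(P)\}/2$, where $|\theta_e|\le1$ and $\theta_e(s^\star)=0$. Pairs with $\min(p_k,p_l)=0$ have identified distributions and are omitted. Then
$$Pg_d-s^\star g_d=\sum_ec_{d,e}\,\theta_e(P),\qquad\sum_d\delta_dc_{d,e}=0 .$$
Apart from the decision-independent term, which cancels, $u(d,\cdot)$ has an interaction on $e$ only if $d\in e$. Hence $c_{d,e}$ is the same for all $d\notin e$, and
$$\sum_{d\notin e}\delta_d|c_{d,e}|=\Big|\sum_{d\in e}\delta_dc_{d,e}\Big|\le\sum_{d\in e}\delta_d|c_{d,e}|.\tag{A.5}$$
Let $A=\sum_e\sum_{d\in e}\delta_d|c_{d,e}|$. By (A.5), $\sum_d\delta_dH(-g_d)\le2A$.

For each $d$, modify (1) by setting $\epsilon_k=\epsilon_dz_k$ for $k\ne d$. Here the $z_k$ are signs, independent of each other and of $(\epsilon_d,T)$, with means $\tfrac12\operatorname{sign}(c_{d,\{d,k\}})$. The result is a coupling with $\theta_{\{k,l\}}=\mathbb E[\epsilon_k\epsilon_l]$. Therefore
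$$H(g_d)-s^\star g_d\ge\tfrac12\sum_{e\ni d}|c_{d,e}|-\tfrac14\sum_{e\not\ni d}|c_{d,e}|.$$
Averaging over $d$ and using (A.5) gives $\sum_d\delta_dH(g_d)\ge A/4$.

Integrating over $X$, we obtain
$$\sum_i\alpha_iG(\delta,\rho_i)\le8\sum_i\alpha_iG(\rho_i,\delta)\le8\operatorname{Reg}(\delta).$$
Thus $\sum_i\alpha_i\operatorname{Reg}(\rho_i)\le9\operatorname{Reg}(\delta)$. By (A.3) with $\kappa=4$, we have $G(\rho_i,\pi_{s^\star})\le3\operatorname{Reg}(\rho_i)$. Consequently,
$$\operatorname{Reg}(\pi_{s^\star})\le\operatorname{Reg}(\delta)+\sum_i\alpha_iG(\rho_i,\pi_{s^\star})\le28\operatorname{Reg}(\delta).\qquad∎$$

## Appendix B: Lower Bounds

We use the fact that some coupling gives a cell $\mathbf v\in\mathcal Y^S$ probability $m=\min_{k\in S}p_k(v_k)$. To construct it, set $\mathbf Y_S=\mathbf v$ with probability $m$, and otherwise draw these coordinates independently from their remaining marginal mass. Draw the coordinates outside $S$ independently.

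### B.1 Proof of Theorem 3

**Lemma B.1.** *Let $N\ge2$, and let $h_0,\dots,h_{N-1}$ be bounded functions of $(\mathbf y,x)$ with $\sum_jh_j=0$. Suppose that the expectation of each $h_j$ has identified range $[-\mu,(N-1)\mu]$, where $\mu>0$. For every menu-independent criterion, there is a problem whose contrasts are multiples of one $h_j$ and in which a recommended policy has regret $NR^*>0$. If $K\ge N$, one fixed utility suffices.*

*Proof.* Let
$$\mathcal F=\Big\{\sum_jn_jh_j:\ n\in\mathbb Z^N,\ \max_jn_j-\min_jn_j\le N\Big\}.$$
Adding a constant to all $n_j$ leaves the sum unchanged, so $\mathcal F$ is finite. Let $f=\sum_jn_jh_j$ be a highest-ranked element of $\mathcal F$, and let $j$ minimize $n_j$. Then $f+(N-1)h_j$ and $f+Nh_j$ also belong to $\mathcal F$.

Set $u(0,\cdot)=f$ and $u(d,\cdot)=f+Nh_j$ for $d\ge1$. Let $\Pi$ contain the three policies that choose decision 1 with probability $0$, $(N-1)/N$, and $1$, and decision 0 otherwise. Their profiles are $f$, $f+(N-1)h_j$, and $f+Nh_j$. Their regrets are
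$$N(N-1)\mu,\qquad(N-1)\mu,\qquad N\mu .$$
The criterion recommends the first policy, and $R^*=(N-1)\mu$.

If $K\ge N$, fix $u(j,\cdot)=h_j$ for $j<N$ and $u(j,\cdot)=0$ otherwise. For each $n$ as above, with mean $\bar n$, let $\pi_n$ choose $j<N$ with probability $1/N+(n_j-\bar n)/N^2\ge0$. There are finitely many such policies, and $\pi_n$ has profile $N^{-2}\sum_jn_jh_j$. The same argument applies to a highest-ranked one. ∎

To prove the theorem, let $S=\{0,\dots,w\}$ and $N=M^w$. At each $x$, let $(k^*,v^*)$ be the first minimizer of $p_k(v\mid x)$ over $k\in S$ and $v\in\mathcal Y$, and call the minimum $m(x)$. List the $N$ vectors $\mathbf v^j\in\mathcal Y^S$ whose $k^*$th entry is $v^*$, and define
$$h_j(\mathbf y,x)=N\,\mathbb 1\{\mathbf y_S=\mathbf v^j\}-\mathbb 1\{y_{k^*}=v^*\}.$$
These functions have width at most $w$ and sum to zero. Their conditional expectations lie in $[-m(x),(N-1)m(x)]$.

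Since $m(x)$ is the smallest marginal probability in $S$, some coupling gives $\mathbf v^j$ probability $m(x)$. This coupling attains the upper endpoint for $h_j$ and the lower endpoint for all the other functions. Lemma B.1 applies with $\mu=\mathbb E[m(X)]>0$. ∎

### B.2 Proof of Theorem 4

*Sufficiency.* Inequality (3) with $|S|=1$ forces $s$ to be a coupling. Appendix A.3 uses no other property of $s^\star$ besides (3).

*Necessity.* Suppose that (3) fails with positive probability. Then there are $S$, $\mathbf v$, a constant $0<c<M^{1-|S|}$, and a set $A$ of positive probability on which
$$(s_x)_S(\mathbf v)<c\,m(x),\qquad m(x)=\min_{k\in S}p_k(v_k\mid x).$$
Let $u(0,\cdot)=0$, and for $d\ge1$ let
$$u(d,\mathbf y,x)=\mathbb 1_A(x)\,[\mathbb 1\{\mathbf y_S=\mathbf v\}-c\,m(x)].$$
Put $\mu=\mathbb E[\mathbb 1_A(X)m(X)]>0$. The value of decision 1 lies in $[-c\mu,(1-c)\mu]$, and the upper endpoint is attained.

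Let $\Pi$ contain the policies that choose decision 1 with probability $0$, $1-c$, and $1$, and decision 0 otherwise. This problem has width at most $|S|-1$. The first policy is the unique plug-in policy, and its regret is $(1-c)\mu$. The second has regret at most $c(1-c)\mu$. The factor is therefore at least $1/c>M^{|S|-1}$.

*Uniqueness.* Let $M=2$. Relabel the outcomes and decisions so that $1/2\ge p_0\ge\dots\ge p_{K-1}$. For $S=\{0,\dots,k\}$, inequality (3) gives each of the $2^k$ cells with $v_k=1$ probability at least $2^{-k}p_k$. These probabilities sum to $p_k$, so all equal $2^{-k}p_k$. The cells with $v_k=0$ are then determined by the distribution of the first $k$ coordinates. Induction on $k$ determines $s$. ∎

## Appendix C: Extensions

### C.1 Proof of Theorem 5

We use the following form of hypercontractivity (O'Donnell, 2014, Theorem 10.21). On a finite product probability space in which each value of each coordinate has probability at least $1/M$, every sum $f$ of functions of at most $r$ coordinates satisfies $\|f\|_4\le(\sqrt3M^{1/4})^r\|f\|_2$. Combined with Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, this gives
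$$\|f\|_2\le(3\sqrt M)^r\|f\|_1.\tag{C.1}$$

By Lemma A.2, it suffices to prove (A.2) with $\kappa=(9M^2)^r\sqrt J$.

*Step 1: Reduction to nonnegative functions.* Neither side of (A.2) changes when an additive function is added to $f$, so we drop the additive part. By linear programming duality, $f$ has an additive minorant with expectation $L(f)$ that uses only the coordinates appearing in the $J$ terms. Subtract it and absorb it into those terms. Now $f\ge0$ and $L(f)=0$, and we must show that $H(f)\le\kappa\,s^\star f$.

*Step 2: Conditioning on $T$.* Let $a_k$ be a mode of $p_k$. There is a unique expansion
$$f=\sum_{S,\mathbf v}c_{S,\mathbf v}\,\mathbb 1\{\mathbf y_S=\mathbf v\},\qquad v_k\ne a_k\text{ for all }k\in S,$$
where $S=\emptyset$ gives the constant term. By (A.1), the product measure $\mu_t=\bigotimes_kq_k(\cdot\mid t)$ has support $A_t=\prod_k\{v:t\le Mp_k(v)\}$, which contains $(a_k)_k$. For a function $g$ on $A_t$, let $\|g\|_{*,t}$ be the sum of the absolute coefficients in its expansion of the same form.

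Restricting $f$ to $A_t$ keeps exactly the terms with $t\le M\min_{k\in S}p_k(v_k)$. The set of such $t\in(0,1)$ has length at least $\min_{k\in S}p_k(v_k)\ge P_S(\mathbf v)$ for every coupling $P$. The constant term is always kept. Hence
$$H(f)\le\int_0^1\|f\|_{*,t}\,dt.\tag{C.2}$$

*Step 3: Bounding the coefficients.* Take all $L^q$ norms under $\mu_t$. A function $g$ of at most $r$ coordinates has at most $M^r$ coefficients. By inclusion–exclusion, each is a signed sum of at most $2^r$ values of $g$. By (A.1), $\|g\|_\infty\le M^{r/2}\|g\|_2$. Therefore $\|g\|_{*,t}\le(2M^{3/2})^r\|g\|_2$.

The orthogonal Hoeffding decomposition of $f$ under $\mu_t$ has at most $2^rJ$ nonzero components, each depending on at most $r$ coordinates. The Cauchy–Schwarz inequality, (C.1), and $f\ge0$ give
$$\|f\|_{*,t}\le(2M^{3/2})^r\sqrt{2^rJ}\,\|f\|_2\le(6\sqrt2M^2)^r\sqrt J\;\mu_tf.$$
Substituting into (C.2) and using $\int_0^1\mu_tf\,dt=s^\star f$ proves the upper bound.

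*Lower bound.* Code the outcomes as $\mathbf y\in\{-1,1\}^K$, and let $\mathbf v^0,\dots,\mathbf v^{K-1}$ be the rows of a Hadamard matrix. The functions $h_j(\mathbf y)=\langle\mathbf v^j,\mathbf y\rangle^2/K-1$ are sums of $J$ pairwise terms. They take values in $[-1,K-1]$ and sum to zero by Parseval's identity. The uniform distribution on $\{\mathbf v^j,-\mathbf v^j\}$ is a coupling under which $h_j=K-1$ and all the other functions equal $-1$. Apply Lemma B.1 with $N=K$ and $\mu=1$. ∎

### C.2 Proof of Theorem 6

The Minkowski–Radon theorem states that if $B$ is a compact convex set of dimension at most $m$ with centroid $c$, then $c-(b-c)/m\in B$ for every $b\in B$ (see Grünbaum, 1963).

Fix $(x,d)$, and let $P\in\mathcal C(x,d)$ have marginals $p_k$. Applying this theorem with $m=M-1$, we can write each centroid as $c_k=p_k/M+(1-1/M)p'_k$ with $p'_k\in B_k$. Thus
$$P'=\frac1MP+\Big(1-\frac1M\Big)\bigotimes_kp'_k$$
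is a coupling of the centroids. For $f$ of width at most $w$, Lemma A.1 gives a coupling $Q$ of the centroids with $s^\star(c)f=M^{-w}P'f+(1-M^{-w})Qf$.

Both $Q$ and $\bigotimes_kp'_k$ belong to $\mathcal C(x,d)$, so
$$s^\star(c)f\ge M^{-w-1}Pf+(1-M^{-w-1})L(f).$$
Maximizing over $P$ gives (A.2) with $\kappa=M^{w+1}$, and Lemma A.2 gives the upper bound.

For the lower bound, let $S(d)$ consist of $w+1$ decisions other than the observed decision $d$, and put $N=M^{w+1}$. For each $\mathbf v\in\mathcal Y^{w+1}$, define $h_{\mathbf v}=N\,\mathbb 1\{\mathbf y_{S(d)}=\mathbf v\}-1$. These functions sum to zero. Under unrestricted confounding, each has identified range $[-1,N-1]$. Apply Lemma B.1. ∎

### C.3 Proof of Theorem 7

Put $\kappa=M^w$ and $\hat R=\operatorname{Reg}(\hat\pi)$. Fix $\rho\in\Pi$ with $\operatorname{Reg}(\rho)\le\hat R$. Let $f=u_\rho-u_{\hat\pi}$ and $W=H(f)-L(f)$. Expectations below are over a new observation, with $\hat\pi$ held fixed. We have $|f|\le1$, $0\le W\le2$, and
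$$\mathbb EW=G(\rho,\hat\pi)+G(\hat\pi,\rho)\le2\hat R .$$

*Step 1: Correcting the marginals.* At each $x$, define
$$\tilde s(\mathbf y)=s^\star(\hat p)(\mathbf y)+M^{1-K}\sum_d\{p_d(y_d)-\hat p_d(y_d)\}.$$
This signed measure has the true marginals $p_k$. The conditional mean of $\Gamma$ given $X$ has the same form, with the $d$th term multiplied by $e_d/\hat e_d$. Its $L^1$ distance from $\tilde s$ is therefore at most $\Delta_e\Delta_p/\eta$. Since $\hat V(\rho)\le\hat V(\hat\pi)$,
$$\mathbb E[\tilde sf]\le\zeta_n+\|\Delta_e\|_2\|\Delta_p\|_2/\eta=:b.\tag{C.3}$$

*Step 2: Bounding the error in the dependence.* The signed measure $\nu=s^\star(p)-\tilde s$ has zero marginals. By Theorem 1, $\|\nu\|_1\le3\Delta_p$. If $\nu\ne0$, its positive and negative parts have equal marginals and equal mass $m=\|\nu\|_1/2$.

Rescale both parts to have mass $\eta$. Their marginals are then at most $p_k$ entrywise. Adding the same suitably scaled product measure to each completes them to two couplings whose difference is $(\eta/m)\nu$. Hence $|\nu f|\le mW/\eta\le3\Delta_pW/(2\eta)$. Since $\mathbb EW^2\le2\mathbb EW\le4\hat R$,
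$$\mathbb E|\nu f|\le(3/\eta)\|\Delta_p\|_2\sqrt{\hat R}.\tag{C.4}$$

*Step 3: Conclusion.* Combining (A.4), (C.3), and (C.4) gives
$$\hat R\le\kappa\{\operatorname{Reg}(\rho)+b\}+a\sqrt{\hat R},\qquad a=3\kappa\|\Delta_p\|_2/\eta .$$
Use $a\sqrt{\hat R}\le\varepsilon\hat R/(1+\varepsilon)+(1+\varepsilon)a^2/(4\varepsilon)$ and $(1+\varepsilon)^2\le4$ to obtain
$$\hat R\le(1+\varepsilon)\kappa\{\operatorname{Reg}(\rho)+b\}+a^2/\varepsilon .$$
Letting $\operatorname{Reg}(\rho)\to R^*$ proves the first claim.

Finally, $\|\Gamma_i\|_1\le1+2/\eta\le3/\eta$. Hoeffding's inequality and a union bound over ordered pairs of policies give the bound on $\zeta_n$. ∎
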